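# Rereading Narrow Big Data: The sample median under adaptive access

Claude

*Autonomous unpublished manuscript*

## Abstract

Černý showed that the median of a long dataset cannot be computed in polylogarithmic memory if the data points are seen once, in a prescribed order. We let the algorithm fetch each of the $n$ points $k$ times, choose the order on the fly, and perform arbitrary operations. Formally, it is a randomized syntactic read-$k$ branching program. Our negative theorem says that even the parity of the median of a uniform random sample needs $n^{\Omega(1/(k2^k))}$ bits of memory. This settles a problem of Beame, Liew and Pătraşcu, which was open already for $k=2$. We then turn to a simple positive result, which shows that the theorem is sharp for polylogarithmic memory. The exact median takes $(1+o(1))\log_2\log_2 n$ reads per point, and for fixed $k$ the best rank error is $n^{1/2^{k+1}}$ up to polylogarithmic factors.

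## 1 Introduction

A narrow dataset has few variables and far more observations than memory can hold. Černý [3] asked which statistics can be evaluated exactly on such data. His main negative theorem excludes the sample median when memory is polylogarithmic and each observation is discarded after it has been read.

Data that do not fit in memory may still be kept in external storage. An algorithm can then return to an observation, and it can use what it has learned to decide where to look next. Our question is *how much this freedom helps in computing the median*.

Sequential scans are well studied. Munro and Paterson [10] proved pass–memory trade-offs for comparison algorithms, and Guha and McGregor [8] treated general algorithms. On randomly ordered data, $O(\log\log n)$ scans with small memory suffice [8, 11], and that many are necessary [4, 5].

Beyond scans, two lower bounds of order $n\log\log_S n$ are known for the running time with $S$ bits of memory. Chan [6] allows adaptive access, but only comparisons. Beame, Liew and Pătraşcu [1] allow arbitrary operations, but only *oblivious* access, whose order does not depend on the data. They also handle adaptive programs that read each point once.

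The paper [1] is the closest to ours. It leaves the case of two adaptive reads open and identifies an obstacle. The existing methods for read-$k$ programs also give nondeterministic lower bounds, for a function or for its complement. They cannot apply to the median, because a guessed median is verified in one scan.

We resolve this case, and that of every $k$ up to $(1-o(1))\log_2\log_2 n$. Suppose that $S\ge\log_2 n$ and
$$S^{72k2^k}\le n .$$
Theorem 3.6 shows that a read-$k$ program with $S$ bits guesses the parity of the median of a uniform sample with probability at most $1/2+1/S$. Any estimate of the median it produces is, with probability at least $1-1/S$, wrong by more than $n^{1/2^{k+1}}/S^{8k+25}$ ranks. The theorem of [3] follows by taking $k=1$ and sequential access.

The proof uses several known ideas:

- Cutting a computation into pieces, and classifying rows by the pieces that read them, is due to Borodin, Razborov and Smolensky [2] and Okol'nishnikova [12].
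- A square-root loss per round appears in [1, 5].
- The chain rule is used as in round elimination [14].
- Running several instances against the same stored information is familiar from lower bounds with preprocessing [7].

The new element is the way the rows are selected during the computation. Once the program has reread a small fraction of a set of rows, we keep only rows from *that fraction*, whose budget has decreased. The unread remainder hides the position of the median. Since the fraction is small, many continuations of the program can be examined together without exposing the whole set.

## 2 Computational model for repeated access

### 2.1 Definition

The dataset has rows $a_1,\dots,a_n\in\{0,\dots,2^L-1\}$. Unless stated otherwise, $n$ is odd and $h=(n+1)/2$. Put $C(z)=\#\{i:a_i\le z\}$. The *rank error* of an estimate $z\in\{0,\dots,2^L-1\}$ is $|C(z)-h|$. The symbol $\log$ denotes the binary logarithm.

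A *branching program* is a finite directed acyclic graph with one source. Each inner node is labelled by a row index and has one outgoing edge for every possible value of that row. Each sink is labelled by an output. A dataset determines a path from the source to a sink, called the *run*.

The program has *space $S$* if it has at most $2^S$ nodes. A row is *$k$-limited* if its index occurs at most $k$ times on every directed path. The program is *read-$k$* if all rows are $k$-limited. A randomized program is a probability distribution over deterministic ones, so random bits are free.

**Remark 1.** Consider a Turing machine with an instruction that returns any requested row. Suppose that, whatever answers it receives, it halts and requests no row more than $k$ times. Its configurations at requests and at termination form a read-$k$ program. With $s$ bits of work memory, the space is $O(s+\log n)$. This covers the stream model of [3], repeated scans, several cursors moving at data-dependent speeds, and scans whose order is computed from earlier answers.

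**Remark 2.** As in [1, 2], the limit is *syntactic*. It applies to every path, including those on which a row returns different values at different times.

### 2.2 Refining the model: Nodes determine the read counts

We use a standard normalization.

**Lemma 2.1.** *A program with $2^S$ nodes has an equivalent program with at most $2^S+kn2^{2S}$ nodes in which every originally $k$-limited row remains $k$-limited, and is read equally often on all paths from the source to any given node.*

*Proof.* For a $k$-limited row $i$, let $c_i(v)\le k$ be the largest number of reads of $i$ made before reaching $v$. Suppose that an edge leads from $v$ to $v'$. Then
$$d_i=c_i(v')-c_i(v)-\mathbf 1[v\text{ reads }i]\ge0 .$$
Route all edges from $v$ to $v'$ through one new chain of nodes, which reads each such row $i$ exactly $d_i$ times and ignores the answers. The chain has at most $kn$ nodes. By induction, every path to an old node $v$ now reads $i$ exactly $c_i(v)$ times. The counts at the new nodes are then determined as well. □

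## 3 Negative results based on resampling arguments

### 3.1 Notation

Throughout Sections 3.1–3.5, $n$ exceeds a sufficiently large absolute constant, and the integers $k\ge1$, $S$ and $L$ satisfy
$$S\ge\log n,\qquad S^{72k2^k}\le n,\qquad L\ge3\log n+1. \tag{1}$$
Then $k\le\log S$, so each fixed polynomial in $k$ occurring below is at most $\sqrt S$.

Fix a deterministic program of space $S$ with at least $n/S$ rows that are $k$-limited. The other rows may be read arbitrarily often. After applying Lemma 2.1, the program has at most $2^{4S}$ nodes. Put
$$m=k+1,\quad q=2mk^2,\quad r=mkq+1,\quad u=S^6,\quad t=S^8,\quad \rho=S^{-8k},$$
and define scales
$$g_0=n,\qquad g_{j+1}=S^{-12}\sqrt{\rho g_j}.$$
Induction and (1) give
$$g_j\ge n^{1/2^j}S^{-8k-24}\ge S^4\quad(j\le k+1),\qquad \rho g_j\ge S^{32}\quad(j\le k). \tag{2}$$

We generate a uniform sample as
$$a_i=2\lfloor 2^{L-1}x_i\rfloor+b_i,$$
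where the $x_i$ are uniform on $[0,1)$, the $b_i$ are uniform bits, and all are independent. Let $M$ be the median of $x$, and let $N(\alpha)=\#\{i:x_i<\alpha\}$. For a set $Y$ of rows, $x_Y$ denotes $(x_i)_{i\in Y}$. Until Section 3.5, the vector $b$ is arbitrary and fixed, and probabilities refer to $x$.

We shall use the fact that a binomial variable $X$ with variance $\sigma^2>0$ satisfies
$$\max_v\Pr[X=v]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2s^2/\pi^2}\,ds\le\frac1\sigma . \tag{3}$$
This follows by Fourier inversion.

### 3.2 Cutting a run into pieces

We follow $m$ *groups* along a run. Each group has a current set of rows. Initially these are fixed disjoint sets, each consisting of $\lfloor n/(mS)\rfloor$ rows that are $k$-limited. The period during which a group keeps one set is an *epoch*.

Suppose that a group starts an epoch with the set $G$, and put $B=\lfloor |G|/(16qu)\rfloor$. Count the reads of rows of $G$ in this epoch, with multiplicity. After every $B$-th such read, declare the node just reached a *checkpoint*. The sink is also a checkpoint, and all running epochs end there. The checkpoints of all groups together cut the run into *pieces*. A piece initially has no owner, and may later acquire one group as its owner.

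If the count reaches $qB$ before the sink, the epoch ends and the group is *renewed* as follows.

1. Let $T\subseteq G$ be the set of rows read during the epoch. Disregard those that were read during the epoch by a piece that already has an owner.
2. Classify the remaining rows of $T$ by the nonempty set $F$ of pieces of the epoch that read them.
3. Choose $F$ maximizing $(2r)^{|F|}$ times the size of its class, breaking ties by a fixed rule. This class becomes the group's new set, and the group becomes the owner of the pieces in $F$.

For an epoch ending at the sink, $T$ also denotes the set of rows of $G$ read during it. In every epoch,
$$|T|\le |G|/(16u). \tag{4}$$

**Lemma 3.1.** *At the start of an epoch, each row of $G$ has been read by exactly those pieces that its group owns. A group owns at most $k$ pieces, a run has at most $r$ pieces, and always $|G|\ge\rho n$.*

*Proof.* We use induction along the run. The first assertion is preserved by steps 2 and 3. Since the sets are nonempty and their rows are $k$-limited, a group owns at most $k$ pieces.

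Each renewal adds an owned piece. Once a group owns $k$ pieces, its rows cannot be read again. Hence a group has at most $k$ epochs containing a read of its rows, and each of these produces at most $q$ checkpoints. Including the sink, there are at most $r$ checkpoints.

Consider a renewal. By induction and (2), $|G|\ge\rho n\ge16qu$, so $B\ge|G|/(32qu)$. We have $|T|\ge qB/k=2mkB$. At most $mk$ pieces have owners, and each piece of the epoch reads at most $B$ rows of $G$. Thus at least $mkB\ge|G|/(64ku)$ rows survive step 1. Since
$$\sum_{F\ne\emptyset}(2r)^{-|F|}\le\Bigl(1+\frac1{2r}\Bigr)^r-1<1,$$
the chosen class contains at least a fraction $(2r)^{-|F|}$ of the survivors. Its size is therefore at least $|G|(128kru)^{-|F|}$. In particular it is nonempty, so the numbers $|F|$ over the renewals of this group add up to at most $k$. The new set has size at least
$$\frac{n}{2mS}(128kru)^{-k}\ge \frac nS\,(512kr)^{-k}S^{-6k}\ge\rho n. \qquad\square$$

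The *trace* is the sequence of checkpoint nodes. By Lemma 2.1, the trace up to a checkpoint determines how often each piece so far has read each $k$-limited row. It therefore determines all sets, counts and owners up to that moment. The number of possible traces and trace prefixes is at most
$$(2^{4S}+1)^r\le e^{S^2/2}. \tag{5}$$

Next we divide the run into $k+1$ *rounds*. Let $\tau_0=0$, and let $\mathcal P_0$ contain all groups. For $j=1,\dots,k+1$ and $p\in\mathcal P_{j-1}$, the *round-$j$ epoch* of $p$ is its first epoch that ends after time $\tau_{j-1}$ or at the sink. With $G$ and $T$ taken from this epoch, put
$$H_{j,p}=G\setminus T,\qquad V_{j,p}=\bigl(\text{the trace up to the end of the epoch},\ (x_i)_{i\notin H_{j,p}}\bigr).$$

Let $P_j$ be the group whose round-$j$ epoch ends last, with ties broken by index. Let $\tau_j$ be the time at which it ends, and let $\pi_j$ be the trace up to $\tau_j$. Put
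$$\mathcal P_j=\mathcal P_{j-1}\setminus\{P_j\},\qquad H_j=H_{j,P_j},\qquad V_j=V_{j,P_j}.$$
Groups outside $\mathcal P_j$ continue to be renewed as before. Observe that $V_{j,p}$ determines whether $P_j=p$.

The run is at its sink at time $\tau_{k+1}$. Indeed, if it has not finished by $\tau_k$, the only group in $\mathcal P_k$ has been renewed at least $k$ times. Its rows cannot be read again, so its epoch lasts until the sink. Consequently, *$V_{k+1}$ determines the output*.

**Lemma 3.2.** *Let $1\le j\le k$. Fix a possible value $\pi$ of $\pi_j$ and a group $p\in\mathcal P_j$. Put $H=H_j$. Let $K$ consist of the rows in the set of $p$'s round-$(j+1)$ epoch that have not been read during that epoch by time $\tau_j$. For any fixed values outside $H\cup K$, the event $\pi_j=\pi$ has the form*
$$x_H\in A_H,\qquad x_K\in A_K .$$

*Proof.* The event is an intersection of conditions, one for each piece. The condition says that the program, started at the piece's first node with the sets and counts prescribed by $\pi$, has its next checkpoint at the prescribed node.

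When this holds, the $k$-limited rows read by the piece are those prescribed by $\pi$. The condition therefore does not depend on any other $k$-limited row.

By Lemma 3.1, every piece up to $\tau_j$ that reads $H$ is owned by $P_j$, and every such piece that reads $K$ is owned by $p\ne P_j$. Hence no condition depends on both $x_H$ and $x_K$. □

### 3.3 Cells and regular samples

Put $\ell_j=g_j/n$. The only *cell* of level 0 is $[0,1)$. For $1\le j\le k+1$, the cells of level $j$ are the half-open intervals into which a grid of spacing $\ell_j$ cuts $[0,1)$. Write $J_j$ for the level-$j$ cell containing $M$.

A uniformly shifted grid has a point within distance $S^{-2}\ell_j$ of $M$ with probability $2S^{-2}$. At each level, fix a shift for which this probability is at most $2S^{-2}$. Call a point of a level-$j$ cell *central* if its distance from both ends is at least $S^{-2}\ell_j$.

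Let $\mathcal Z$ consist of the set of all rows, together with the sets $G$ and $T$ of all epochs on all datasets. This family depends on neither $x$ nor $b$. By (5), $|\mathcal Z|\le e^{S^2}$.

Call $x$ *regular* if $M\in[1/4,3/4]$, if $M$ is central in $J_0,\dots,J_k$, and if
$$\tfrac12|Z||I|-S^3\le\#\{i\in Z:x_i\in I\}\le2|Z||I|+S^3 \tag{6}$$
for all $Z\in\mathcal Z$ and all cells $I$. Here $|I|$ is the length of $I$. For regular $x$, each $J_j$ has the full length $\ell_j$.

**Lemma 3.3.** *The sample is regular with probability at least $1-2mS^{-2}$.*

*Proof.* A binomial variable $X$ with mean $\mu$ satisfies $\mathbb E2^X\le e^\mu$ and $\mathbb E2^{-X}\le e^{-\mu/2}$. By Markov's inequality, each inequality in (6) fails with probability at most $2^{-S^3}$. There are at most $(k+2)(n+2)e^{S^2}$ pairs $(Z,I)$. Also $\Pr[M\notin[1/4,3/4]]\le2e^{-n/8}$. Together these failures have probability at most $S^{-2}$. Centrality at levels $1,\dots,k$ costs a further $2kS^{-2}$. □

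For $j\ge1$, call a level-$j$ cell $I$ *heavy* if $\Pr[M\in I\mid V_j]>1/t$, and *light* otherwise. There are fewer than $t$ heavy cells, and $V_j$ determines them. The level-0 cell is light by convention.

### 3.4 One round gains only a square root

The next lemma is the main step. If the median's cell was hard to predict at the end of one round, then many values in that cell are still almost uniform at the end of the next.

**Lemma 3.4.** *Let $0\le j\le k$, and let $p$ be a group. On an extension of the probability space there are a random variable $W$ and a set $Y$ of rows with values in $J_j$ such that:*

1. *$W$ determines $Y$, the cell $J_j$, the number of points to the left of $J_j$, and the rows outside $Y$ with values in $J_j$, together with those values. It determines whether $p\in\mathcal P_j$ and, if so, it determines $V_{j+1,p}$.*
2. *The expected total variation distance between the law of $x_Y$ given $W$ and the uniform law on $J_j^Y$ is at most $S^{-2}$.*
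3. *$\Pr[\,p\in\mathcal P_j,\ x\text{ regular},\ J_j\text{ light},\ |Y|<\rho g_j/4\,]\le S^{-2}$.*
4. *Either $Y$ is empty, or $Y=\{i\in Z_0\setminus(Z_1\cup\dots\cup Z_u):x_i\in J_j\}$ for some $Z_0,\dots,Z_u\in\mathcal Z$.*

*Proof.* For $j=0$, take $W=V_{1,p}$ and $Y=H_{1,p}$. These rows have never been read by the end of the epoch, so their conditional law is exactly uniform. Lemma 3.1 and (4) give $|Y|\ge\rho n/4$.

Let $j\ge1$, and take $H$ and $K$ from Lemma 3.2. When $p\notin\mathcal P_j$, put $K=\emptyset$, so that nothing is exposed below and $Y$ is empty. Let $\mathcal B$ consist of $\pi_j$, the values outside $H\cup K$, and the level-$j$ cell of each row of $K$.

*The information available about $K$.* By Lemma 3.2, $x_H$ and $x_K$ are independent given $\mathcal B$. Let $\lambda$ be the product of the uniform laws on the cells of the rows of $K$. The law $\nu$ of $x_K$ given $\mathcal B$ is $\lambda$ conditioned on $A_K$. Its relative entropy is therefore $D(\nu\|\lambda)=\ln(1/\lambda(A_K))$.

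For each fixed $\pi$, integration over $x_K$ gives
$$\mathbb E\bigl[\mathbf 1[\pi_j=\pi]/\lambda(A_K)\bigr]\le1 .$$
Summing over $\pi$, and using (5) and Jensen's inequality, we obtain
$$\mathbb E\,D(\nu\|\lambda)\le S^2. \tag{7}$$

*Several continuations.* Given $\mathcal B$, draw $u$ independent copies of $x_H$ from its conditional law, independently of $x_K$. Let $x^{(s)}$ be $x$ with the $s$-th copy substituted on $H$. Each $x^{(s)}$ has the law of $x$, and all of them have the same $V_j$. The level-$j$ cell $J^{(s)}$ of the median of $x^{(s)}$ is determined by $\mathcal B$ and the copy, because these determine all cell counts.

Knowing $\mathcal B$ and all the copies, expose coordinates of $x_K$ by performing the following two steps for $s=1,\dots,u$.

- **(a)** Run the program on $x^{(s)}$ from time $\tau_j$ to the end of $p$'s round-$(j+1)$ epoch. Expose each row of $K$ when it is read.
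- **(b)** Let $Y_s$ be the set of still unexposed rows of $K$ whose cell is $J^{(s)}$. Expose them.

Let $W_s$ be everything known just before step (b) of stage $s$. Each row to be exposed is selected using only information already known. Under $\lambda$, its value is therefore conditionally uniform on its cell. The chain rule for relative entropy and (7) give
$$\sum_{s=1}^u\mathbb E\,D\Bigl(\operatorname{law}(x_{Y_s}\mid W_s)\,\Big\|\,\text{uniform on }(J^{(s)})^{Y_s}\Bigr)\le S^2 .$$
Fix $s$ whose term is at most $S^2/u=S^{-4}$. Let $x^{(s)}$ play the role of $x$, and put $W=W_s$ and $Y=Y_s$.

Property 2 follows from Pinsker's and Jensen's inequalities. Property 1 holds by construction. In particular, step (a) reveals the trace to the end of the epoch and all values in $K\setminus H_{j+1,p}$.

*The size of $Y$.* Let $p\in\mathcal P_j$. The set $G$ of its round-$(j+1)$ epoch is the same for all copies. Let $T_{s'}\in\mathcal Z$ be the set $T$ of this epoch on $x^{(s')}$. Each $T_{s'}$ contains $G\setminus K$.

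If $J^{(s)}$ equals an earlier $J^{(s')}$, then $Y$ is empty. Otherwise,
$$Y=\{i\in G\setminus(T_1\cup\dots\cup T_s):x^{(s)}_i\in J^{(s)}\}.$$
This proves property 4.

Given $V_j$, the cells $J^{(1)},\dots,J^{(u)}$ are independent, each with the conditional law of $J_j$. The probability that $J^{(s)}$ is light and equals an earlier one is thus at most $u/t=S^{-2}$.

Suppose that there is no such repetition and that $x^{(s)}$ is regular. Put $\gamma=|G|\ell_j\ge\rho g_j\ge S^{32}$. By (4) and (6),
$$|Y|\ge\frac\gamma2-S^3-u\Bigl(\frac{\gamma}{8u}+S^3\Bigr)\ge\frac\gamma4 .$$
This proves property 3. □

We call $Y$ *large* if $|Y|\ge\rho g_j/4$. Property 2 will be used in the following form: redrawing $x_Y$ uniformly in $J_j$ changes the probability of any event determined by $(W,x_Y)$ by at most $S^{-2}$.

**Lemma 3.5.** *For $0\le j\le k+1$,*
$$\Pr[x\text{ regular},\ J_j\text{ heavy}]\le3jmS^{-2}.$$

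*Proof.* The case $j=0$ holds by convention. For the induction step, it suffices to show that every group $p$ satisfies
$$\Pr[x\text{ regular},\ J_j\text{ light},\ J_{j+1}\text{ heavy},\ P_{j+1}=p]\le3S^{-2}. \tag{8}$$

Take $W$ and $Y$ from Lemma 3.4. Let $E$ be the event that $P_{j+1}=p$, that $Y$ is large, and that the left endpoint $\alpha$ of some heavy cell of level $j+1$ satisfies both of the following:

- $\alpha$ lies in $J_j$, at relative position $\varphi\in[S^{-2}/2,\,1-S^{-2}/2]$;
- $h-3g_{j+1}\le N(\alpha)\le h-1$.

If the event in (8) occurs and $Y$ is large, then $E$ occurs with the cell $J_{j+1}$. The first condition follows from centrality and $\ell_{j+1}\le S^{-12}\ell_j$. The second holds because $J_{j+1}$ contains the median and, by (2) and (6), at most $3g_{j+1}$ points.

By property 1, $E$ is determined by $(W,x_Y)$. Moreover, when $P_{j+1}=p$, the heavy cells are determined by $W$. Fix such a $W$ with $Y$ large, and redraw $x_Y$. For each admissible $\alpha$, the count $N(\alpha)$ is a constant plus a binomial variable with variance
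$$|Y|\varphi(1-\varphi)\ge\rho g_j/(16S^2).$$
By (3), the probability of $E$ after redrawing is at most
$$t\cdot3g_{j+1}\cdot\frac{4S}{\sqrt{\rho g_j}}=12S^{-3}\le S^{-2}.$$
Properties 2 and 3 each add at most $S^{-2}$, which proves (8). □

### 3.5 The main negative result: Adaptive rereading does not find the median

**Theorem 3.6.** *Let $n$ be odd and larger than an absolute constant, and assume (1). Let $a_1,\dots,a_n$ be independent and uniform on $\{0,\dots,2^L-1\}$. Consider a deterministic or randomized program of space $S$ in which at least $n/S$ rows are $k$-limited. In particular, it may be any read-$k$ program of space $S$.*

*(a) The probability that its output has rank error at most $n^{1/2^{k+1}}S^{-8k-25}$ is at most $1/S$.*

*(b) The probability that it outputs the parity of the sample median is at most $1/2+1/S$.*

*Proof.* By averaging, it suffices to treat deterministic programs. Say that there is a *tie* if two of the numbers $\lfloor2^{L-1}x_i\rfloor$ coincide. This has probability at most $\binom n2 2^{1-L}\le1/n\le S^{-2}$.

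Call an outcome *exceptional* if there is a tie, or $x$ is not regular, or one of $J_k,J_{k+1}$ is heavy. By Lemmas 3.3 and 3.5, exceptional outcomes have probability at most $9m^2S^{-2}$.

(a) Let $z$ be the output, and put $\theta=\lfloor z/2\rfloor2^{1-L}$. Without ties, $|C(z)-N(\theta)|\le1$. Suppose that the outcome is not exceptional and that the rank error is within the stated bound. Then (2) gives
$$|N(\theta)-N(M)|\le g_{k+1}/S+2<g_{k+1}/2-S^3 .$$
By (6), no cell of level $k+1$ lies strictly between the cells of $\theta$ and $M$. So $J_{k+1}$ is one of at most three cells determined by $z$, and hence by $V_{k+1}$.

The probability that $J_{k+1}$ is light and is one of these cells is at most $3/t$. The success probability is therefore at most $9m^2S^{-2}+3/t\le1/S$.

(b) Without ties, the parity of the median is $b_i$, where $i$ is the row holding $M$. We first show that these bits are balanced among the rows that could hold it.

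Fix $x$ and a set $Y$ of at least $\rho g_k/4$ rows with values in $J_k$. Let $w_i$ be the probability that, after $x_Y$ is redrawn uniformly in $J_k$, row $i$ holds the median and the median is central in $J_k$.

For $i\in Y$, symmetry gives $w_i\le1/|Y|$. For $i\notin Y$, the point $x_i$ must be central and $N(x_i)$ must equal $h-1$, so (3) gives $w_i\le S\sqrt{2/|Y|}$. In both cases $w_i\le S^{-14}$, by (2). Since $\sum_iw_i\le1$, we have $\sum_iw_i^2\le S^{-14}$. Put
$$\beta(x,b,Y)=\Bigl|\sum_iw_i(-1)^{b_i}\Bigr|\le1 .$$
For uniform $b$, Hoeffding's inequality gives $\Pr_b[\beta>S^{-2}]\le2e^{-S^{10}/2}$.

For fixed $x$, at most $e^{(u+1)S^2}\le e^{2S^8}$ sets have the form in property 4 of Lemma 3.4, and this collection does not depend on $b$. Thus, with probability at least $1-S^{-2}$ over $(x,b)$,
$$\beta(x,b,Y)\le S^{-2}\quad\text{for every large }Y\text{ of that form.} \tag{9}$$

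Now fix $b$ and $p$, and apply Lemma 3.4 with $j=k$. Let $E_p$ be the event that $P_{k+1}=p$, that $Y$ is large, that $M$ is central in $J_k$, and that the output equals the bit $b_i$ of the row holding $M$.

The variable $W$ determines the weights $w_i$ and, when $P_{k+1}=p$, the output. For either output bit, the rows carrying that bit have total weight at most $(1+\beta)/2$. By property 2,
$$\Pr[E_p]\le S^{-2}+\mathbb E\Bigl[\mathbf 1[P_{k+1}=p,\ Y\text{ large}]\,\frac{1+\beta}2\Bigr].$$
Average over $b$. By (9), the result is at most $\frac12\Pr[P_{k+1}=p]+2S^{-2}$.

Finally, sum over $p$, and add the exceptional outcomes and the events in property 3. The success probability is at most
$$\tfrac12+3mS^{-2}+9m^2S^{-2}\le\tfrac12+\tfrac1S. \qquad\square$$

**Remark 3.** The proof treats the trace as a function of the data and follows the program on every resampled dataset. A nondeterministic computation that has guessed the median of $x$ need not have an accepting continuation on those datasets. This is why the obstacle described in [1] does not apply.

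### 3.6 Consequences

The problem in [1] concerns numbers from $\{1,\dots,2n\}$. Padding transfers our bound to that setting. In the next statement $n$ may also be even, with either middle element taken as the median.

**Corollary 3.7.** *Let $n$ be large, and let $S\ge\log n$ be an integer. Suppose that a randomized read-$k$ program of space $S$ finds the parity of the median of any $n$ distinct numbers from $\{1,\dots,2n\}$ with probability at least $2/3$. Then*
$$S>n^{1/(288k2^k)} .$$

*Proof.* Let $n'$ be the largest odd integer with $8(n')^3\le n$, and put $L=\lceil3\log n'\rceil+1$. Then $n'\ge n^{1/4}$ and $2^L\le n/2$.

Take a uniform sample of $n'$ numbers with $L$ bits, and shift it by the even member of $\{n-1,n\}$. Fix the other $n-n'$ rows to distinct values below and above the shifted range, so that the overall median is that of the sample.

The sample has distinct values with probability at least $1-1/n'$. The restricted program therefore finds the parity of its median with probability greater than $1/2+1/S$. Theorem 3.6 forces $S^{72k2^k}>n'\ge n^{1/4}$. □

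This parity function and its complement have nondeterministic read-once programs with $O(n^4)$ nodes [1, Lemma 8]. By Corollary 3.7, deterministic and bounded-error read-$k$ programs need $2^{n^{\Omega(1)}}$ nodes for each fixed $k$. They need superpolynomially many for all $k\le\log\log n-3\log\log\log n$.

Thus the analogue of $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$ holds for multiway read-$k$ programs throughout this range. It was known for $k=1$ [1, 9] and is stated as open for $k=2$ in [1].

**Corollary 3.8.** *Let $L\ge3\log n+1$. A read-$k$ program of polylogarithmic space that finds the median of a uniform sample, or its parity, with probability at least $2/3$ must have*
$$k\ge\log\log n-2\log\log\log n-O(1).$$
*An oblivious program with the same space and success probability must make at least $(1-o(1))\,n\log\log n$ reads in total.*

*Proof.* We may assume that $S\ge\log n$ and $k\le\log\log n$. Theorem 3.6 gives
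$$2^k>\frac{\log n}{72k\log S}=\Omega\Bigl(\frac{\log n}{(\log\log n)^2}\Bigr).$$
In an oblivious program making $R$ reads, at least $n/S$ rows are read at most $R/(n-n/S)$ times. Theorem 3.6 applies to these rows and gives the second assertion. □

The corresponding oblivious bound in [1, Theorem 6] has leading constant $1/4$.

## 4 Positive results: Sequential scans attain the bounds

To show sharpness, we use the classical iteration of interpolation search [13]. Algorithms with $O(\log\log n)$ scans are known [8, 11]. We include the short analysis because the exact exponent matters here.

**Proposition 4.1.** *Let the sample be uniform, with $3\log n+1\le L=O(\log n)$, and let $1\le k\le\log n$. With probability $1-O(1/n)$, a deterministic algorithm making $k$ scans can find:*

*(a) an estimate with rank error $O(n^{1/2^{k+1}}\log n)$, using $O(\log n)$ bits;*

*(b) the exact median, using $O(n^{1/2^k}\log^2n)$ bits.*

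*Proof.* Put $U=2^L$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ all integers $-1\le z<z'<U$ satisfy
$$|C(z')-C(z)-w|=O\bigl(\sqrt{w\log n}+\log n\bigr),\qquad w=n(z'-z)/U. \tag{10}$$
Assume (10). Start with $z_0=U/2$. In scan $j+1$, compute $e_j=C(z_j)-h$ and put
$$z_{j+1}=z_j-\lfloor e_jU/n\rfloor .$$
By (10), there is a constant $c\ge1$ such that
$$|e_0|\le c\sqrt{n\log n},\qquad |e_{j+1}|\le c\bigl(\sqrt{|e_j|\log n}+\log n\bigr).$$
Induction gives $|e_j|\le4c^2n^{1/2^{j+1}}\log n$. The iterates stay in range, because $e_j=o(n)$ and (10) imply $z_j=(1/2+o(1))U$. Outputting $z_k$ proves (a).

For (b), use $k-1$ scans to obtain $z_{k-1}$. By (10), the median lies in an interval around $z_{k-1}$ of length $O(n^{1/2^k}\log n)\cdot U/n$, and this interval contains $O(n^{1/2^k}\log n)$ points. In the last scan, store those points and count the points below the interval. This determines the median.

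In both algorithms, stop with an arbitrary answer if a range or memory bound is exceeded. □

## 5 Conclusions

The median remains hard when the stream of [3] is replaced by adaptive access with $k$ reads per row. This holds for uniform random data, for randomized algorithms with arbitrary operations, and for a single bit of the answer.

On uniform samples of $O(\log n)$-bit numbers as in Section 4, with polylogarithmic memory, our bounds agree in two respects. For fixed $k$, the optimal rank error is $n^{1/2^{k+1}}$ up to polylogarithmic factors. For the exact median, $(1+o(1))\log\log n$ reads per row are necessary and sufficient. Plain sequential scans attain both bounds.

Two limitations remain. First, the lower and upper memory exponents for the exact median, $1/(72k2^k)$ and $1/2^k$, differ by a factor $O(k)$. Second, Lemma 2.1 needs the syntactic limit on reads. The conjecture of [1], that unrestricted programs need time $\Omega(n\log\log_S n)$, is therefore not settled here.
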